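# Bayes Consistency of SVMs Trained on Condensed Prototypes, for Densities with Positive and Bounded Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The condensed nearest neighbor (CNN) rule and its generalization (GCNN) are used to shrink a training set before a support vector machine (SVM) is trained. Both fit every training label, so mislabeled samples can be heavily overrepresented among their prototypes. We prove that the Bayes rule can nevertheless be learned from the unweighted prototypes. Suppose that the features have a density and that the conditional Bayes error lies in $(0,1/25]$ almost everywhere. Then a Gaussian SVM trained on CNN or GCNN prototypes is Bayes consistent, in every dimension and for any finite number of classes. No class separation or smoothness is assumed. For Euclidean condensing in dimension at least 100, the bound $1/25$ can be raised to $1/4$. If the absorption criterion is strengthened by a volume ratio $\kappa$, it can be replaced by $1/2-\kappa^{-1/3}$ in every dimension.

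## 1. Introduction

Condensing algorithms serve two purposes. The samples they retain, called prototypes, can act as a nearest neighbor classifier (Hart [2]; Devroye et al. [3], chapter 19). They can also act as a small training set for a more expensive learner. Chou, Kuo and Chang [1] introduced GCNN with both purposes in mind. Their consistency theorem concerns the first use, for bounded classes a positive distance apart, where the Bayes risk is zero. For the second use they give experiments with the hybrids CNN+SVM and GCNN+SVM; see also Angiulli and Astorino [4]. They close with the concern that requiring zero training error may harm generalization.

In this paper, we ask whether the hybrids attain the Bayes risk when labels are noisy. The usual theory of SVMs (Steinwart [5]) does not apply, since prototypes are dependent and are chosen because their labels were unexpected. If wrong labels formed the majority of the prototypes in some region, a learner would be trained toward the wrong answer there.

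Earlier theory takes other routes. The Bayes consistent prototype rules of [6, 7, 8] permit training errors, by removing or relabeling samples. The results of [9, 10, 11] bound the size of a condensed set, but do not compare its labels with the Bayes rule. Local case-control sampling (Fithian and Hastie [12]) also favors unexpected labels, but its selection probabilities are known and can be corrected for. We know of no earlier Bayes consistency theorem under noise for a learner trained on CNN or GCNN prototypes.

Our results assume that the features have a density. Let $\eta(\mathbf x)$ be the conditional Bayes error. Let $\eta_0$ be the largest of the following values that applies:

- **(a)** $1/25$, for every dimension and norm;
- **(b)** $1/4$, for the Euclidean norm in dimension $d\ge100$;
- **(c)** $1/2-\kappa^{-1/3}$, for every dimension and norm, when condensing uses the criterion (3) below.

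First, near almost every point with $0<\eta\le\eta_0$, the Bayes label has an absolute majority among the prototypes, with probability tending to one (Theorem 1). Second, if $0<\eta\le\eta_0$ almost everywhere, the hybrid SVM is Bayes consistent for every fixed kernel width and penalty (Theorem 2). This covers an arbitrary measurable labeling whose labels are corrupted independently at a rate in $(0,\eta_0]$. Third, if we assume only that $\eta>0$ almost everywhere, a growing nearest-prototype vote has limiting risk at most 25 times the Bayes risk, regardless of dimension (Theorem 3).

The proof sets two facts against each other. A condensing rule must keep many correctly labeled samples if the wrongly labeled prototypes control much volume. On the other hand, a few correctly labeled prototypes cannot take much volume away from the wrongly labeled ones. The first fact adapts the deletion argument for stable compression schemes (Bousquet et al. [13]). The second is in the spirit of the one-round Voronoi game (Cheong et al. [14]).

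Section 2 defines the algorithms, and Section 3 proves the three theorems. Section 4 examines the reduction rate and the role of the noise assumptions. Section 5 concludes.

## 2. The Condensing Algorithms

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\Lambda$, where $\Lambda$ is finite. The law $\mu$ of $X$ has a density $f$, and we put $f_y(\mathbf x)=f(\mathbf x)\Pr\{Y=y\mid X=\mathbf x\}$. Let $g^*$ be a Bayes rule, and let

$$\eta(\mathbf x)=1-\max_y\Pr\{Y=y\mid X=\mathbf x\},\qquad L(g)=\Pr\{g(X)\ne Y\},\qquad L^*=\mathbb E\,\eta(X).$$

Condensing uses a fixed norm $\|\cdot\|$. We write $B(\mathbf x,r)$ for its open balls and $|S|$ for the volume of a set $S$.

Given a set $U$ of labeled prototypes and a pair $(\mathbf x,y)$, let $p$ be the distance from $\mathbf x$ to the nearest prototype with label $y$. Let $q$ be the distance to the nearest prototype with another label. The distance to an empty set is infinite. We consider three absorption criteria:

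$$p<q,\tag{1}$$

$$p+\rho\delta_n<q,\qquad 0\le\rho<1,\tag{2}$$

$$\kappa^{1/d}p<q,\qquad \kappa\ge1.\tag{3}$$

Here $\delta_n$ is the least distance between samples with different labels (zero if there are none). Criterion (1) is that of CNN, and (2) is that of GCNN [1]. Criterion (3) is the $\alpha$-consistency of Flores-Velazco and Mount [11], with $1+\alpha=\kappa^{1/d}$. It requires the ball of radius $q$ to have more than $\kappa$ times the volume of the ball of radius $p$. A pair satisfying (3) is called *$\kappa$-absorbed*.

CNN scans the samples repeatedly, in an order independent of the data, and adds each sample that fails (1). It stops after a scan in which nothing is added. GCNN proceeds as follows.

**S1** *Initiation*: Choose one sample uniformly from each label that occurs.

**S2** *Absorption Check*: Find the samples that fail (2), and stop if there are none.

**S3** *Prototype Augmentation*: From each label that has such samples, add one of them, chosen uniformly. Return to S2.

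We call the same procedure with (3) in place of (2) *$\kappa$-GCNN*. Almost surely the samples are distinct, so a prototype absorbs itself and all three algorithms terminate.

We need only two properties of a condensing rule. The rule may use auxiliary randomness independent of the data.

- It is *$\kappa$-absorbing* if every discarded sample is $\kappa$-absorbed by the output $U$.
- It is *stable* if there is a set $\bar U\supseteq U$, containing at most two further samples, such that deleting any samples outside $\bar U$ leaves the output unchanged. The remaining indices and the auxiliary randomness are held fixed.

**Lemma 1.** CNN and GCNN are stable and 1-absorbing. The rule $\kappa$-GCNN is stable and $\kappa$-absorbing.

*Proof.* Absorption follows from the stopping conditions. A sample that CNN never adds has no effect on its run. For the other two rules, attach an independent uniform number to each index and each round, and make every random choice by taking the eligible sample with the smallest number. Deleting samples that are never chosen then changes no round, provided that $\delta_n$ is unchanged. To ensure this, let $\bar U$ consist of $U$ and a pair attaining $\delta_n$. ∎

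As in [1], the hybrid SVM uses the one-against-others scheme. Let $H$ be the reproducing kernel Hilbert space of $\exp(-\gamma\|\mathbf x-\mathbf x'\|_2^2)$. For a label $c$, put $t_c(\mathbf u)=1$ if the prototype $\mathbf u$ has label $c$, and $t_c(\mathbf u)=-1$ otherwise. Let $(\psi_c,\beta_c)\in H\times\mathbb R$ minimize

$$\tfrac12\|\psi\|_H^2+C_n\sum_{\mathbf u\in U}\bigl(1-t_c(\mathbf u)(\psi(\mathbf u)+\beta)\bigr)_+ .\tag{4}$$

The hybrid predicts a label maximizing $\psi_c(\mathbf x)+\beta_c$. It sees neither the discarded samples nor how many samples each prototype absorbed.

## 3. Consistency of the Hybrid Classifiers

Throughout this section, the condensing rule is stable and $\kappa$-absorbing for some $\kappa\ge1$, and $\eta_0$ is as in Section 1. We write $o_P(1)$ for a term that tends to zero in probability.

The first lemma says that the rule cannot discard many more samples than its output would absorb from a fresh data set.

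**Lemma 2.** Let $E\subseteq\mathbb R^d\times\Lambda$ be measurable, and put $\nu=n\Pr\{(X,Y)\in E\}$. Let $T$ be the number of discarded samples in $E$. Let $\pi(U)$ be $n$ times the probability that a fresh pair lies in $E$ and is $\kappa$-absorbed by $U$. For $0<\varepsilon\le1$,

$$\Pr\{T>\pi(U)+3\varepsilon\nu+2\}\le\lceil1/\varepsilon\rceil e^{-\varepsilon^2\nu/2}.$$

*Proof.* Let $T'\ge T-2$ count the samples in $E$ outside $\bar U$. Fix $t\ge0$ and a set $I$ of $k$ indices. Let $U^I$ be the output when these indices are deleted.

Suppose that all samples indexed by $I$ are counted by $T'$ and that $\pi(U)\le t$. Then $U^I=U$, so $\pi(U^I)\le t$, and these $k$ samples lie in $E$ and are $\kappa$-absorbed by $U^I$. They are independent of $U^I$, so this event has probability at most $(t/n)^k$. Summing over $I$ and $k$ gives, for $s>0$,

$$\mathbb E\bigl[(1+s)^{T'};\ \pi(U)\le t\bigr]\le\sum_k\binom nk(st/n)^k\le e^{st}.$$

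Take $s=\varepsilon/2$ and use $\log(1+s)\ge s-s^2/2$. For $t\le2\nu$, Markov's inequality gives

$$\Pr\{T'>t+2\varepsilon\nu,\ \pi(U)\le t\}\le e^{-\varepsilon^2\nu/2}.$$

Since $\pi(U)\le\nu$, one of the values $t=j\varepsilon\nu$, $1\le j\le\lceil1/\varepsilon\rceil$, lies in $[\pi(U),\pi(U)+\varepsilon\nu]$. A union bound completes the proof. ∎

We now work near one point. Call $\mathbf x_0$ *regular* if $f(\mathbf x_0)>0$ and $\mathbf x_0$ is a Lebesgue point of every $f_y$. Almost every point under $\mu$ is regular. Fix a regular point with $0<\eta(\mathbf x_0)<1/2$, and abbreviate $\eta=\eta(\mathbf x_0)$. Call the label $y_0=g^*(\mathbf x_0)$ *right* and all other labels *wrong*.

A *sequence of windows* is a deterministic sequence of cubes, or of balls, that contain $\mathbf x_0$ and satisfy

$$\operatorname{diam}Q_n\to0,\qquad N:=nf(\mathbf x_0)|Q_n|\to\infty.$$

Rescale space by the factor $(nf(\mathbf x_0))^{1/d}$, so that the window becomes a set $Q$ of volume $N$. By regularity, the intensities of right and wrong samples differ from the constants $1-\eta$ and $\eta$ by $o(N)$ in $L^1(Q)$.

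Let $aN$ and $bN$ be the numbers of wrong and right prototypes in $Q$, respectively. Put $A=a/\eta$, and define

$$F=\{\mathbf x\in Q:(\mathbf x,y_0)\text{ is not }\kappa\text{-absorbed by }U\},\qquad m=|F|/N.$$

**Lemma 3.** We have

$$b\ge(1-\eta)m-o_P(1),\qquad A\ge1-m-o_P(1).\tag{5}$$

*Proof.* The window contains $(1-\eta+o_P(1))N$ right samples. By Lemma 2 with $E=Q\times\{y_0\}$, at most $((1-\eta)(1-m)+o_P(1))N$ of them are discarded. This is the first inequality.

If $(\mathbf x,y)$ is $\kappa$-absorbed for some $y\ne y_0$ and $\mathbf x\in Q$, then $\mathbf x\in F$. Hence Lemma 2 shows that at most $(\eta m+o_P(1))N$ wrong samples in $Q$ are discarded, out of $(\eta+o_P(1))N$. This is the second. ∎

The next lemma bounds $m$ from below. It is purely geometric and holds however the prototypes are selected from the samples.

**Lemma 4.** The following inequalities hold up to an additive term $o_P(1)$.

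**(a)** For every norm and every fixed $V>0$,

$$m\ge V\Bigl(a-\frac b2\Bigr)-\frac{\eta^2V^2}{2}\Bigl(1+\frac V2\Bigr).$$

**(b)** For the Euclidean norm, with $\sigma=\sqrt2\,(4/5)^{d/4}$,

$$m\ge\Bigl(1-\frac1e\Bigr)A-\Bigl(1-\frac2e\Bigr)\frac b\eta-\frac{\sigma}{2\eta}.$$

**(c)** For every norm, with $\tau=\kappa^{-1/3}$,

$$m\ge A-\frac\tau2-\frac{\tau b}{\eta}.$$

*Proof.* We first replace the samples by Poisson processes. The number of samples in $Q$ can be coupled with a Poisson number of the same mean, with expected difference $O(\sqrt N)$. Two Poisson processes can be coupled so that the expected size of their symmetric difference is the $L^1$ distance between their intensities. Thus, on a larger probability space, there are independent Poisson processes $\Pi^+$ and $\Pi^-$ on $\mathbb R^d$, of intensities $1-\eta$ and $\eta$, that differ in $Q$ from the right and wrong samples by $o_P(N)$ points.

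Fix $V>0$, choose $r$ with $|B(0,r)|=V$, and put $K=\eta V$. Let $M$ be the set of wrong prototypes that belong to $\Pi^-$ and lie in $Q$ at distance more than $2r$ from its boundary. The boundary layer has volume $o(N)$, so $M$ has $(a-o_P(1))N$ points.

For $\mathbf z\in\Pi^-$ and $\mathbf w\in\mathbb R^d$, define

$$G(\mathbf z)=\{\mathbf x\in B(\mathbf z,r):\|\mathbf x-\mathbf z\|<\operatorname{dist}(\mathbf x,\Pi^-\setminus\{\mathbf z\})\},$$

$$S(\mathbf w)=\{\mathbf x:\|\mathbf x-\mathbf w\|<\operatorname{dist}(\mathbf x,\Pi^-)<r\}.$$

The sets $G(\mathbf z)$ are disjoint, and all these sets have volume at most $V$. Suppose that $\mathbf z\in M$ and $\mathbf x\in G(\mathbf z)\setminus F$. Then some right prototype $\mathbf w$ is strictly nearer to $\mathbf x$ than $\mathbf z$ is, so $\mathbf w\in Q$ and $\mathbf x\in S(\mathbf w)$. Therefore

$$|F|\ge\sum_{\mathbf z\in M}|G(\mathbf z)|-\sum_{\mathbf w}|S(\mathbf w)|,\tag{6}$$

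where $\mathbf w$ runs over the right prototypes in $Q$.

Let $\mathsf g$ be the volume of $G(0)$ when the origin is added to $\Pi^-$. Let $\mathsf s=|S(0)|$, with no point added. For constants $\lambda_1,\lambda_2\ge0$, insert into (6) the bounds

$$|G(\mathbf z)|\ge\lambda_1-(\lambda_1-|G(\mathbf z)|)_+,\qquad |S(\mathbf w)|\le\lambda_2+(|S(\mathbf w)|-\lambda_2)_+ .$$

Extend the two sums of positive parts to all points of $\Pi^-\cap Q$ and $\Pi^+\cap Q$. Right prototypes outside $\Pi^+$ contribute only $o_P(N)$.

The extended sums no longer involve $U$. Their terms are bounded and depend on the processes only within distance $2r$, so the sums have variance $O(N)$. Their means are given by the Mecke formula [15]. Chebyshev's inequality yields

$$m\ge\lambda_1a-\lambda_2b-\eta\,\mathbb E(\lambda_1-\mathsf g)_+-(1-\eta)\,\mathbb E(\mathsf s-\lambda_2)_+-o_P(1).\tag{7}$$

Integrating over the volume $v=|B(0,\|\mathbf x\|)|$ also gives

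$$\mathbb E\,\mathsf g=\int_0^Ve^{-\eta v}\,dv=\frac{1-e^{-K}}\eta,\qquad 
\mathbb E\,\mathsf s=\int_0^V(e^{-\eta v}-e^{-K})\,dv=\frac{1-(1+K)e^{-K}}\eta.\tag{8}$$

*Part (a).* Take $\lambda_1=V$ and $\lambda_2=V/2$. By (8),

$$\eta\,\mathbb E(V-\mathsf g)_+=K-1+e^{-K}\le K^2/2.$$

Put $D(\mathbf z)=\{\mathbf x:\|\mathbf x\|<\|\mathbf x-\mathbf z\|<r\}$, so that $\mathsf s\le\sum_{\mathbf z\in\Pi^-}|D(\mathbf z)|$. A point $\mathbf x$ and its reflection $\mathbf x'=2\mathbf z-\mathbf x$ cannot both belong to $D(\mathbf z)$. Otherwise we would have $\|\mathbf x\|+\|\mathbf x'\|<\|\mathbf x-\mathbf x'\|$. Hence $u(\mathbf z):=2|D(\mathbf z)|/V$ lies in $[0,1]$.

Fubini's theorem gives $\int|D(\mathbf z)|\,d\mathbf z=V^2/2$, so $\eta\int u=K$. For numbers $u_i\in[0,1]$,

$$\Bigl(\sum u_i-1\Bigr)_+\le\sum u_i-1+\prod(1-u_i).$$

For a Poisson process, $\mathbb E\prod_{\mathbf z\in\Pi^-}(1-u(\mathbf z))=e^{-\eta\int u}=e^{-K}$. It follows that

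$$\mathbb E(\mathsf s-V/2)_+\le\frac V2(K-1+e^{-K})\le\frac{VK^2}4 .$$

Substitution in (7) proves (a).

*Part (b).* Take $V=1/\eta$, $\lambda_1=\mathbb E\,\mathsf g$ and $\lambda_2=\mathbb E\,\mathsf s$. Adding a point $\mathbf z$ to $\Pi^-$ changes either volume by at most $\omega(\mathbf z)=|B(0,r)\cap B(\mathbf z,r)|$. The Poisson Poincaré inequality [15] bounds the variance of a functional by the integral, against the intensity, of the mean squared change caused by adding a point. Both variances are therefore at most $\eta\int\omega^2$.

We have $\int\omega=V^2$ and $\omega\le V$. The intersection of the two balls lies in a ball about their midpoint, which gives $\omega(\mathbf z)\le V(1-\|\mathbf z\|^2/4r^2)_+^{d/2}$. Splitting the integral at $\|\mathbf z\|^2=4r^2/5$, we obtain

$$\int\omega^2\le2V^3(4/5)^{d/2}.$$

Both standard deviations are thus at most $\sigma/\eta$. The mean positive part of a centered variable is at most half its standard deviation, so each expectation in (7) is at most $\sigma/(2\eta)$. With $K=1$ in (8), this proves (b).

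*Part (c).* Choose $V$ so that $K=\tau^{-2}$. Let $n_0(\mathbf x)$ and $n_1(\mathbf x)$ count the points of $\Pi^-$ and of $M$ in $B(\mathbf x,r)$. Put $W=\{n_1>0\}\subseteq Q$. Then

$$n_1\le K\mathbf 1_W+(n_0-K)_+ .$$

Since $n_0(\mathbf x)$ is Poisson with mean $K$, we have $\mathbb E(n_0-K)_+\le\sqrt K/2$. Integrating over $Q$, and applying Chebyshev's inequality as before, gives $|W|/N\ge A-\tau/2-o_P(1)$.

Every point of $W\setminus F$ lies within $\kappa^{-1/d}r$ of a right prototype in $Q$. Each such prototype accounts for a volume of at most $V/\kappa=\tau/\eta$. This proves (c). ∎

Put $\theta=\min\{10^{-3},\kappa^{-1/3}/4\}$.

**Theorem 1.** Let $X$ have a density, and let the condensing rule be stable and $\kappa$-absorbing. At every regular point with $0<\eta\le\eta_0$, and for every sequence of windows,

$$\Pr\{b-a\ge\theta\eta\}\to1.$$

*Proof.* Suppose that $b\le a+\theta\eta=\eta(A+\theta)$. We show that this contradicts Lemmas 3 and 4 when their $o_P(1)$ terms are omitted. The inequalities are linear in $a,b,m$, and the contradictions are strict, so they persist when those terms are small enough.

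From (5),

$$m\le\frac{\eta(A+\theta)}{1-\eta},\qquad\text{and hence}\qquad A\ge1-\eta-\eta\theta.\tag{9}$$

*Case (a): $\eta\le1/25$.* Combine (9) with Lemma 4(a) for $V=7/2$, and divide by $\eta$:

$$A\Bigl(\frac74-\frac1{1-\eta}\Bigr)\le\theta\Bigl(\frac74+\frac1{1-\eta}\Bigr)+\frac{539}{32}\,\eta .$$

The left side is at least $0.9599\cdot\frac{17}{24}>0.679$. The right side is at most $0.0028+0.6738<0.677$.

*Case (b): Euclidean norm, $d\ge100$ and $1/25\le\eta\le1/4$.* Here $\sigma<0.0054$. Lemma 4(b) and (9) give

$$A\Bigl(\frac1e-\frac\eta{1-\eta}\Bigr)\le\theta+\frac\sigma{2\eta}.$$

If $\eta\le1/5$, the left side exceeds $0.09$ and the right side is below $0.07$. If $\eta\ge1/5$, the left side exceeds $0.025$ and the right side is below $0.015$.

*Case (c): $\eta+\tau\le1/2$.* Lemma 4(c) and (9) give

$$A\bigl(1-2\eta-(1-\eta)\tau\bigr)\le\frac{(1-\eta)\tau}2+\theta\bigl(\eta+(1-\eta)\tau\bigr).$$

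The coefficient of $A$ is at least $\tau$, and the coefficient of $\theta$ is at most $1/2$. Using (9) again, and $\eta\tau\le1/16$, we get

$$\frac\tau4<\frac{(1-\eta)\tau}2\le\theta\Bigl(\frac12+\eta\tau\Bigr)\le\frac{9\tau}{64},$$

which is impossible. ∎

We return to the original scale and pass from local majorities to the SVM. We use two published facts.

- The Gaussian space $H$ is uniformly dense in the continuous functions vanishing at infinity [17].
- Let $P$ be a nonzero polynomial of degree at most $D$, and let $B$ be a fixed Euclidean ball. The $h$-neighborhood of $\{P=0\}\cap B$ has volume at most $c_B\sum_{j=1}^d(Dh)^j$, where $c_B$ depends only on $d$ and the radius of $B$ (Wongkew [16]).

**Theorem 2.** Let $X$ have a density, and suppose that $0<\eta(X)\le\eta_0$ almost surely. Let $g_n$ be the hybrid SVM (4), trained on the output of a stable $\kappa$-absorbing rule. Fix $\gamma>0$, and suppose that

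$$nC_n\to\infty,\qquad\log(nC_n)=o(n^{1/d}).$$

Then $L(g_n)\to L^*$ in probability. In particular, this holds for CNN and for GCNN with any $\rho\in[0,1)$, taking $\kappa=1$, and for every constant penalty $C_n=C>0$.

*Proof.* Fix a label $c$. Let $\phi^*(\mathbf x)$ be $1$ if $g^*(\mathbf x)=c$ and $-1$ otherwise. Let $\phi_n$ be $\psi_c+\beta_c$ clipped to $[-1,1]$. Define

$$\Delta_n=\frac1n\sum_{\mathbf u\in U}t_c(\mathbf u)\bigl(\phi^*(\mathbf u)-\phi_n(\mathbf u)\bigr).$$

We bound $\Delta_n$ from above by optimality, and from below by Theorem 1.

*Step 1: the upper bound.* Given $\varepsilon>0$, choose $\psi\in H$ with $|\psi|\le1$ and $\int|\psi-\phi^*|\,d\mu<\varepsilon$. Clipping does not increase the hinge loss, and that loss is linear on $[-1,1]$. Comparing the minimizer of (4) with $(\psi,0)$ therefore gives

$$\Delta_n\le\frac{\|\psi\|_H^2}{2nC_n}+\frac1n\sum_{i=1}^n|\psi(\mathbf x_i)-\phi^*(\mathbf x_i)|.$$

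Since $\varepsilon$ is arbitrary, $\Delta_n\le o_P(1)$. Comparison with $(0,0)$ gives $\|\psi_c\|_H^2\le2nC_n$.

*Step 2: the SVM varies little on most small cubes.* Put $D_n=\lceil\log(2nC_n)\rceil$. Choose $h_n$ such that $D_nh_n\to0$ and $nh_n^d\to\infty$. Partition $\mathbb R^d$ into cubes of side $h_n$. Let $Q(\mathbf x)$ be the cube containing $\mathbf x$, and let $v_n(\mathbf x)$ be the oscillation of $\phi_n$ on it.

Every $\psi\in H$ has the form $\psi(\mathbf x)=\mathbb E[\Psi(\xi)e^{i\langle\xi,\mathbf x\rangle}]$, where $\xi\sim\mathcal N(0,2\gamma I)$ and $\mathbb E|\Psi(\xi)|^2=\|\psi\|_H^2$. Differentiate $D$ times along a ray and apply the Cauchy–Schwarz inequality. Since $(2D-1)!!\le2^DD!$, the Taylor polynomial of degree $D-1$ at the origin approximates $\psi$ on $\{\|\mathbf x\|_2\le R\}$ to within

$$\|\psi\|_H\,(2R\sqrt\gamma)^D/\sqrt{D!}\,.$$

We have $\|\psi_c\|_H\le e^{D_n/2}$ and $D_n\to\infty$. Thus, on each fixed ball, $\psi_c+\beta_c$ is uniformly within $o(1)$ of a polynomial $P_n$ of degree below $D_n$.

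Fix an integer $\ell\ge1$. Consider a cube in that ball that meets none of the sets $\{P_n=j/\ell\}$, $|j|\le\ell$. On this cube $v_n\le1/\ell+o(1)$. If $P_n$ is nonconstant, Wongkew's bound shows that the other cubes in the ball have total volume $O(\ell D_nh_n)=o(1)$. If $P_n$ is constant, then $v_n=o(1)$ on all cubes in the ball. Since $\mu$ has a density and $v_n\le2$, letting $R$ and $\ell$ grow proves that $\int v_n\,d\mu\to0$.

Let $\mu_n$ be the empirical measure of the $\mathbf x_i$. Then $\mathbb E\sum_Q|\mu_n(Q)-\mu(Q)|\to0$. Indeed, the cubes meeting a fixed ball contribute $O((nh_n^d)^{-1/2})$, and the rest contribute at most twice the mass outside that ball. As $v_n$ is constant on cubes, we also get $\int v_n\,d\mu_n=o_P(1)$.

*Step 3: the lower bound.* For each cube, let $y_Q$ maximize $\Pr\{X\in Q,Y=y\}$. Let $Z_Q$ be the number of prototypes in $Q$ with label $y_Q$, minus the number with other labels. We claim that

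$$\frac1n\sum_Q\mathbb E\Bigl(\theta n\int_Q\eta\,d\mu-Z_Q\Bigr)_+\to0.\tag{10}$$

The left side is the $\mu$-integral, over $\mathbf x$, of the expectation of

$$\frac{\bigl(\theta n\int_{Q(\mathbf x)}\eta\,d\mu-Z_{Q(\mathbf x)}\bigr)_+}{n\mu(Q(\mathbf x))}.$$

For almost every $\mathbf x$, the cubes $Q(\mathbf x)$ form a sequence of windows, and $y_{Q(\mathbf x)}=g^*(\mathbf x)$ for large $n$. By Theorem 1, the ratio tends to zero in probability. It is at most $\theta+\mu_n(Q(\mathbf x))/\mu(Q(\mathbf x))$. Hence its second moment is bounded for large $n$, and its expectation is always at most 2. Uniform integrability and dominated convergence prove (10).

Let $\phi_Q$ be $1$ if $y_Q=c$ and $-1$ otherwise. Put

$$e_n(\mathbf x)=|\phi^*(\mathbf x)-\phi_{Q(\mathbf x)}|+v_n(\mathbf x).$$

The first term is deterministic and tends to zero almost everywhere. With Step 2, this shows that the integrals of $e_n$ against both $\mu$ and $\mu_n$ are $o_P(1)$.

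Let $\mathbf z_Q$ be the center of $Q$, and put $w_Q=1-\phi_Q\phi_n(\mathbf z_Q)\in[0,2]$. On $Q$, the function $\phi^*-\phi_n$ differs from $\phi_Qw_Q$ by at most $e_n$. Moreover, $t_c(\mathbf u)\phi_Q=1$ whenever $\mathbf u$ has label $y_Q$, and this product is always at least $-1$. Using (10),

$$\Delta_n\ge\frac1n\sum_Qw_QZ_Q-o_P(1)\ge\theta\sum_Qw_Q\int_Q\eta\,d\mu-o_P(1)\ge\theta\int\eta\,|\phi^*-\phi_n|\,d\mu-o_P(1).$$

By Step 1, the last integral is $o_P(1)$. Since $\eta>0$ almost everywhere, $\mu\{|\phi^*-\phi_n|\ge1\}=o_P(1)$.

This holds for each of the finitely many labels. Outside a set of measure $o_P(1)$, therefore, the Bayes label has a positive score and every other label has a negative score. There $g_n=g^*$, and the theorem follows. ∎

Theorem 2 extends at once to any data-dependent choice of $(\gamma,C)$ from a fixed finite grid. It thus covers the procedure of [1] in which the parameters are tuned on CNN prototypes and then used on GCNN prototypes.

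For a local vote, we can also allow regions of higher noise.

**Theorem 3.** Let $X$ have a density. Let $g_n$ take a plurality vote among the $k_n$ nearest prototypes of a stable $\kappa$-absorbing rule, or among all prototypes if there are fewer. Suppose that $k_n\to\infty$ and $k_n/n\to0$. At every regular $\mathbf x$ with $0<\eta(\mathbf x)\le\eta_0$,

$$\Pr\{g_n(\mathbf x)=g^*(\mathbf x)\}\to1.$$

If $\eta(X)>0$ almost surely, then

$$\limsup_n\mathbb E L(g_n)\le L^*/\eta_0\le25L^*,$$

and for two classes,

$$\limsup_n\mathbb E L(g_n)\le L^*+2\kappa^{-1/3}.$$

*Proof.* Write $k=k_n$ and $\eta=\eta(\mathbf x)$. Let $B_t$ be the ball about $\mathbf x$ of volume $tk/(nf(\mathbf x))$. Choose $0<\varepsilon<\theta\eta/4$, and let $t$ run through $1/2,\ 1/2+\varepsilon,\dots$, up to the first value above $2/(\theta\eta)$.

With probability tending to one, the following statements hold together. The first ball contains fewer than $k$ samples. Each shell between consecutive balls contains at most $2\varepsilon k$ samples. By Theorem 1, right prototypes outnumber wrong ones in each $B_t$ by at least $\theta\eta tk$. In particular, the last ball contains more than $k$ prototypes.

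The $k$ nearest prototypes then consist of all those in some $B_t$, together with at most $2\varepsilon k$ others. Among them the right label leads all other labels combined by at least $\theta\eta k/2-2\varepsilon k>0$. This proves the first claim.

When $\eta(X)>0$ almost surely, dominated convergence gives

$$\limsup_n\mathbb EL(g_n)\le\mathbb E[\eta(X);\eta(X)\le\eta_0]+\Pr\{\eta(X)>\eta_0\}\le L^*/\eta_0 .$$

For two classes, disagreeing with $g^*$ at $\mathbf x$ costs $1-2\eta(\mathbf x)$. This is at most $2\kappa^{-1/3}$ wherever $\eta(\mathbf x)>\eta_0$. ∎

## 4. Reduction Rates and the Noise Assumptions

For every fixed $\kappa$ and $d$, the criterion (3) still discards most samples where the noise is sufficiently low. The following simple packing bound shows this; we do not claim that it is sharp.

**Proposition 1.** For $\kappa$-GCNN, and for CNN with $\kappa=1$, every sequence of windows at a regular point with $0<\eta<1/2$ satisfies

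$$\limsup_n\mathbb E(a+b)\le\eta+2\sqrt{2^d\kappa\eta}.$$

*Proof.* Use the rescaled coordinates, with $|B(0,r)|=V$. Call a right sample *exposed* if a wrong sample lies within distance $r$ of it. Let $\lambda^+$ and $\lambda^-$ be the intensities of right and wrong samples. The expected number of exposed samples in $Q$ is at most

$$\int_Q\lambda^+(\mathbf x)\min\Bigl\{1,\int_{B(\mathbf x,r)}\lambda^-\Bigr\}\,d\mathbf x\le\eta VN+o(N).$$

Two unexposed right prototypes are at least $\kappa^{-1/d}r$ apart, because the later one failed (3) when it was added. Comparing volumes, there are at most $(2^d\kappa/V+o(1))N$ of them in $Q$. Add the $\eta N+o(N)$ expected wrong samples, and take $V=\sqrt{2^d\kappa/\eta}$. ∎

Next, the threshold in Theorem 1 cannot be raised to $1/2$ for the whole class of rules considered.

**Proposition 2.** For every norm, dimension and $\kappa\ge1$, there is a stable $\kappa$-absorbing rule with the following property. Let $X$ be uniform on a cube, and let $Y\in\{0,1\}$ be independent of $X$, with

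$$\frac12-\frac1{32\kappa}\le\eta=\Pr\{Y=1\}<\frac12 .$$

Then $\limsup_n\mathbb E(b-a)<0$ for every sequence of windows at an interior point.

*Proof.* Keep all samples with label 1. Then scan those with label 0 in index order, keeping each one that fails (3). This rule is stable and $\kappa$-absorbing, and $\mathbb Ea\to\eta$.

Consider two samples with label 0 at distance $\ell$, such that every other sample is farther than $\kappa^{1/d}\ell$ from both. At most one of the two is kept. Such pairs are disjoint, because their members are mutual nearest neighbors. By Fatou's lemma, their expected number in $Q$ is at least

$$\Bigl(\frac{(1-\eta)^2}2\int_0^\infty e^{-2\kappa v}\,dv-o(1)\Bigr)N .$$

Therefore $\limsup_n\mathbb E(b-a)\le1-2\eta-(1-\eta)^2/(4\kappa)<0$. ∎

For stable $\kappa$-absorbing rules as a class, the best threshold thus lies between $1/2-\kappa^{-1/3}$ and $1/2-1/(32\kappa)$.

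Finally, the assumption $\eta>0$ cannot simply be removed from Theorem 3. For bounded, positively separated classes, the number of GCNN prototypes stays bounded [1, Lemma 2]. A vote among $k_n\to\infty$ prototypes then eventually ignores the query point.

## 5. Conclusion

For features with a density and noise in $(0,\eta_0]$, insisting on zero training error does not destroy the Bayes rule. Each region retains enough correctly labeled prototypes to outvote the mislabeled ones, and an ordinary Gaussian SVM recovers the optimal classifier from them. The guaranteed noise threshold does not shrink with the dimension, and a relative form of strong absorption brings it arbitrarily close to $1/2$.

Our results are asymptotic, and they make no use of the additive margin $\rho\delta_n$ beyond weak absorption. Proposition 2 concerns a deliberately asymmetric rule. Whether CNN or the original GCNN preserves the Bayes label at every noise level in $(0,1/2)$ remains open.
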